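\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\clS}{{\cal S}}
\newcommand{\clT}{{\cal T}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\pf}{\noindent{\sc Proof. }}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\title{The Sample Complexity of Universal Compression\\ for Sources with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample complexity of universal lossless compression is determined, up to a constant factor, for every uniformly $\psi$-mixing family of stationary sources. No parametric, convexity or symmetry assumption is made. The answer depends only on the probability that two sources, drawn independently from a least favorable prior, emit the same string. Equivalently, the second-moment lower bound is always sharp for testing uniformity against such a family from one trajectory. The constant depends only on the mixing parameters and the alphabet size, and the latter can be replaced by likelihood-ratio bounds. For Markov and hidden Markov sources with transition densities bounded above and below, an explicit formula is obtained in terms of Perron eigenvalues of pairs of sources. When only the total variation mixing time is bounded, the pairwise characterization is shown to fail. There, the maximum entropy of a mixture determines the sample complexity to within a factor that is optimal apart from a logarithmic term. The main tool is a blowing-up lemma whose cost does not grow with the blocklength: An event of probability $2^{-k}$ can be reached by making $O(k)$ cuts and local edits in a typical string that is a constant factor longer.
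\end{abstract}

\section{Introduction}

\subsection{Universal compressors and sample complexity}

Let $A$ be an alphabet of $m\geq2$ letters, and let $\clS$ be a family of stationary sources on $A$. A source is identified with the probabilities $P(u)$ it assigns to finite words $u$, and $X^n$ denotes its first $n$ letters. We write $|u|$ for the length of $u$ and $U$ for the uniform memoryless source. Logarithms are to base~2.

The {\em universal sample complexity} $n^*(\clS,\epsilon)$ of Viaud and Kontoyiannis~\cite{VK} is the least $n$ for which there are an injective map $\varphi:A^n\to\{0,1\}^*$ and a rate $R\geq0$ with
$$\sup_{P\in\clS}P\big(|\varphi(X^n)|>nR\big)\leq\epsilon
\qquad\mbox{and}\qquad \frac{2^{nR}}{m^n}\leq\epsilon.$$
At this blocklength a single code first saves $\log(1/\epsilon)$ bits with probability $1-\epsilon$, whichever source is in effect.

For a known memoryless source, it is shown in~\cite{VK} that $n^*$ is of order $\log(1/\epsilon)/\delta$, where $\delta$ is the R\'enyi divergence of order $1/2$ from $U$. Analogous bounds are given for a known Markov source. For the family of all memoryless sources at divergence at least $\delta$, with $\delta$ small and $\epsilon$ fixed, the order becomes $\sqrt m/\delta$. A family can therefore be much harder to compress than any of its members. This raises the question of which property of a general family determines its sample complexity, especially when the sources have memory.

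\subsection{Two lower bounds}

A {\em prior} $\pi$ is a finitely supported probability distribution on $\clS$. A universal code must compress every mixture $P_\pi=\sum_P\pi(P)P$, and this gives two necessary conditions.

First, every mixture must have an entropy deficit. With $D_n(\pi)=n\log m-H_{P_\pi}(X^n)$, define the {\em entropy threshold}
$$n_H(\clS,\epsilon)=\min\Big\{n:\ \inf_\pi D_n(\pi)\geq\log(1/\epsilon)\Big\}.$$
Second, every mixture must have an excess of collisions. Let
$$\Gamma_n(P,P')=m^n\sum_{u\in A^n}P(u)P'(u)$$
be the probability that independent strings from $P$ and $P'$ coincide, divided by its value for uniform strings. Define the {\em collision threshold}
$$n_C(\clS,\epsilon)=\min\Big\{n:\ \inf_\pi\sum_{P,P'}\pi(P)\pi(P')\Gamma_n(P,P')\geq\frac1\epsilon\Big\}.$$
For $\epsilon\leq1/8$ we always have $n_C\leq n_H\leq3n^*$. The collision threshold is the easier one to compute, since it involves only pairs of sources. On the other hand, the collision probability may be dominated by exponentially rare strings, which say nothing directly about compressing typical ones.

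\subsection{Outline of main results}

Call $\clS$ {\em uniformly $\psi$-mixing with gap $g$} if, for every $P\in\clS$ and all words $u,w$,
\begin{equation}
\tfrac12P(u)P(w)\leq\sum_{z\in A^g}P(uzw)\leq2P(u)P(w).
\label{eq:psi}
\end{equation}
Every irreducible and aperiodic finite Markov chain satisfies~\eqref{eq:psi} for some $g$, as does every hidden Markov source driven by one. Our main result, Theorem~\ref{thm:main}, implies that for {\em every} such family and every $\epsilon\leq1/8$,
\begin{equation}
\tfrac13\,n_C(\clS,\epsilon)\leq n^*(\clS,\epsilon)\leq m^{C(g+1)}\,n_C(\clS,\epsilon),
\label{eq:preview}
\end{equation}
where $C$ is an absolute constant. Exponential dependence on $g$ is unavoidable. The theorem itself is stated in terms of likelihood-ratio bounds, so it also applies to large alphabets with constants that do not depend on $m$.

Section~\ref{s:markov} turns this into a formula. For any family of Markov sources with transition probabilities in $[a/m,b/m]$, up to constants depending only on $a$ and $b$,
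\begin{equation}
n^*(\clS,\epsilon)\asymp\sup_\pi\ \inf_{r>0}\ \frac1r\,\log\frac{1}{\epsilon\,(\pi\times\pi)\{\gamma(P,P')\geq r\}}.
\label{eq:formula}
\end{equation}
Here $2^{\gamma(P,P')}$ is $m$ times the Perron eigenvalue of the entrywise product of the two transition matrices.

Section~\ref{s:splice} contains the main tool, the splicing lemma. Its first consequence concerns families whose total variation mixing time is at most $g$, with no other assumption. For these, Theorem~\ref{thm:entropy} gives
$$\tfrac13\,n_H\leq n^*\leq C\big[(g+1)\log m+\log n_H\big]\,n_H.$$
Section~\ref{s:sharp} shows that the term $(g+1)\log m$ is necessary, and that $n_H$ cannot be replaced by $n_C$ here.

\subsection{History and general remarks}

As observed in~\cite{VK}, evaluating $n^*(\clS,\epsilon)$ amounts to testing $U$ against the composite alternative $\clS$. In that language, the bound through $n_C$ is the second-moment method of Ingster~\cite{IS}. The maximum entropy in the definition of $n_H$ is, to within one bit, the minimax average length of a prefix-free code~\cite{topsoe}.

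Matching tests have usually been constructed one family at a time. For independent data, examples include uniformity testing~\cite{paninski,DGPP}, identity testing for a given reference~\cite{zhang}, and, up to polylogarithmic factors, testing against all relabelings of one distribution~\cite{BCW}. Jia and Polyanskiy~\cite{JP} contrast this situation with the general theory available for estimation. For Markov chains, the results of~\cite{DDG,CB,WK,FW} concern alternatives defined by their distance from the null. We are not aware of an earlier characterization for arbitrary families of dependent sources.

The proofs draw on several older ideas. The classical blowing-up lemma~\cite{AGK}, extended to Markov chains by Marton~\cite{marton}, reaches an event of probability $2^{-k}$ by changing about $\sqrt{nk}$ letters. This is too costly here, since the number of bits saved may be far below $\sqrt n$. Steering a string by the conditional probability of a target event is used in multilevel splitting~\cite{GHSZ} and in algorithmic concentration of measure~\cite{EMM}. Exchanging a rare event for a larger sample is a theme of the work on expectation thresholds~\cite{FKNP,PP}. Proposition~\ref{prop:lower} is an analog of hypercontractivity~\cite{AG}, and its proof uses a stopping-time argument of John--Nirenberg type~\cite{JN}.

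\section{Preliminaries}

Throughout, $\epsilon\leq1/8$ and $L=\log(1/\epsilon)\geq3$. The letters $c,C$ denote positive absolute constants, and $W$ is a sequence with law $U$. Define
$$f_P(u)=m^{|u|}P(u),\qquad f_\pi=\sum_P\pi(P)f_P,\qquad
Z_{\alpha,n}(\pi)=\EE f_\pi(W^n)^\alpha=\EE_{P_\pi}f_\pi(X^n)^{\alpha-1}.$$
Then $f_\pi(W^n)$ is a martingale of mean one, and $Z_{2,n}(\pi)$ is the double sum in the definition of $n_C$. Since $P_\pi$ is stationary, subadditivity of entropy and Jensen's inequality give
\begin{equation}
D_{jn}(\pi)\geq jD_n(\pi),\qquad Z_{1+\eta,n}(\pi)\geq2^{\eta D_n(\pi)},\qquad j\geq1,\ \eta>0.
\label{eq:basic}
\end{equation}

We write $P(w|u)=P(uw)/P(u)$, where $u$ may be empty. A set $G\subset A^\ell$ is {\em $g$-delayed} if membership in $G$ does not depend on the first $g$ letters. The following conditions are required for all words $u,u',w$, with conditioning only on words of positive probability.
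\begin{itemize}
\item $P$ has {\em mixing time at most $g$} if $|P(G|u)-P(G|u')|\leq1/6$ for every $g$-delayed $G$. For a Markov or hidden Markov source, three times the usual mixing time of the chain suffices.
\item $P$ is {\em $(B,g)$-decoupled}, for $B\geq1$, if
\begin{equation}
\max_{z\in A^g}f_P(uzw)\leq Bf_P(u)f_P(w),\qquad
\frac1{m^g}\sum_{z\in A^g}f_P(uzw)\geq\frac1Bf_P(u)f_P(w).
\label{eq:dec}
\end{equation}
\item $P$ is {\em $b$-bounded}, for $b\geq2$, if $f_P(ux)\leq bf_P(u)$ for every letter $x$.
\item $P$ is {\em $(g,p)$-forgetful}, for $0<p\leq1$, if $P(G|u)\geq1/3$ implies $P(G|u')\geq p$ for every $g$-delayed $G$.
\end{itemize}
Every source is $m$-bounded, and~\eqref{eq:psi} implies~\eqref{eq:dec} with $B=2m^g$. A source with mixing time at most $g$ is $(g,1/6)$-forgetful. Summing~\eqref{eq:dec} over $w$ shows that a $(B,g)$-decoupled source is $(g,1/(3B^2))$-forgetful. Taking $w$ empty in~\eqref{eq:dec} and averaging over the last letters of $z$ also gives
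\begin{equation}
f_P(uz)\leq Bf_P(u)\quad\mbox{whenever }|z|\leq g.
\label{eq:short}
\end{equation}

The first proposition is standard; part $(ii)$ is the minimax argument of Le Cam~\cite{lecam}.

\begin{proposition}[Codebooks and priors]
\label{prop:priors}
For any family $\clS$ of stationary sources:
\begin{itemize}
\item[$(i)$] $n_C(\clS,\epsilon)\leq n_H(\clS,\epsilon)\leq3n^*(\clS,\epsilon)$.
\item[$(ii)$] If for every prior $\pi$ some $S\subset A^N$ has $P_\pi(S^c)+U(S)\leq\epsilon/2$, then $n^*(\clS,\epsilon)\leq N$.
\end{itemize}
\end{proposition}

\pf
$(i)$: The first inequality follows from~\eqref{eq:basic}. At $n=n^*$, the set $S=\{u:|\varphi(u)|\leq nR\}$ has $U(S)\leq2\epsilon$ and $P_\pi(S)\geq1-\epsilon$. The binary entropy of $\epsilon$ is below $0.55$, so data processing gives $D_n(\pi)\geq\frac78(L-1)-0.55\geq L/3$. Now use~\eqref{eq:basic}.

$(ii)$: By the minimax theorem there is a $\chi:A^N\to[0,1]$ with $\EE_P(1-\chi)+\EE_U\chi\leq\epsilon/2$ for all $P\in\clS$. Then $S=\{\chi\geq1/2\}$ has $P(S^c)\leq\epsilon$ and $U(S)\leq\epsilon$. Assign the shortest binary words to the elements of $S$, and take $NR=\log|S|$.
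\qed

\begin{proposition}[Cairoli's inequality~\cite{cairoli}]
\label{prop:cairoli}
Let $W_1,\ldots,W_q$ be independent copies of $W$. Suppose $F(W_1^{s_1},\ldots,W_q^{s_q})\geq0$ is a martingale in each $s_j$ when the other arguments are fixed. Then, for $\alpha>1$,
$$\EE\max_{s_1\leq t_1,\ldots,s_q\leq t_q}F(W_1^{s_1},\ldots,W_q^{s_q})^\alpha
\leq\Big(\frac{\alpha}{\alpha-1}\Big)^{\alpha q}\,\EE F(W_1^{t_1},\ldots,W_q^{t_q})^\alpha.$$
\end{proposition}

This is Doob's inequality applied to one index at a time, using the fact that a maximum of martingales is a submartingale.

\begin{proposition}[Consequences of a large moment]
\label{prop:moment}
Let $h\geq2$ be an integer.
\begin{itemize}
\item[$(i)$] If $Y\geq0$ and $\EE Y\geq2^{h+1}$, then $\PP(Y\geq2^k)\geq4^{-k}$ for some integer $k\geq h$.
\item[$(ii)$] Suppose $\kappa\geq2$ and $Z_{1+1/\kappa,n}(\pi')\geq4^h$ for every prior $\pi'$. Then, for every prior $\pi$, the sources with $\EE_Pf_\pi(X^n)^{1/\kappa}<2^{h+1}$ have $\pi$-mass at most $2^{-h}$.
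\end{itemize}
\end{proposition}

\pf
$(i)$: Otherwise $\EE Y\leq2^h+\sum_{k\geq h}2^{k+1}4^{-k}<2^{h+1}$.

$(ii)$: Let these sources have mass $\omega>0$, and let $\pi'$ be $\pi$ conditioned on them. Since $f_\pi\geq\omega f_{\pi'}$, averaging over $\pi'$ gives $2^{h+1}>\omega^{1/\kappa}4^h$. Hence $\omega<2^{-\kappa(h-1)}\leq2^{-h}$.
\qed

We will mostly take $h$ equal to $h_\epsilon=\lceil L\rceil+3$, for which
\begin{equation}
4^{h_\epsilon}\leq\epsilon^{-6}\qquad\mbox{and}\qquad4\cdot2^{-h_\epsilon}\leq\epsilon/2.
\label{eq:h}
\end{equation}

\section{Sample complexity under a bound on the mixing time}
\label{s:splice}

\subsection{The splicing lemma}

Fix $g$, $p$ and integers $1\leq k\leq n$. Let
$$\ell=\lceil n/k\rceil,\qquad J=\lceil12k/p\rceil,$$
so that $\ell\leq2n/k$, $J\leq13k/p$ and $J\ell\leq26n/p$. For any $N\geq J\ell$, divide the first $J\ell$ letters of a string in $A^N$ into $J$ {\em blocks} of length $\ell$. A {\em phrase} of a block is a nonempty word that agrees with a prefix of the block, except possibly in its own first $g$ letters and its last letter.

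For $E\subset A^n$, let $\widehat E\subset A^N$ consist of the strings $x$ with the following property: Some word of $E$ is a concatenation of at most $5k$ phrases, taken in order from distinct blocks of $x$. The set $\widehat E$ does not depend on any source.

\begin{theorem}[Splicing lemma]
\label{thm:splice}
If $P$ is $(g,p)$-forgetful and $P(E)\geq8^{-k}$, then
$$P(\widehat E)\geq1-2^{-k}.$$
\end{theorem}

\pf
For $|u|\leq n$ let $M(u)=P(X^n\in E\,|\,X^{|u|}=u)$, with $M(u)=0$ if $P(u)=0$. Starting from the empty word, we read the blocks in turn and grow a word $u$ with $M(u)>0$. If $|u|$ reaches $n$, then $u\in E$.

Suppose $|u|<n$, and let $r=\min\{\ell,n-|u|\}$. Given $w\in A^\ell$, let $s$ be the least index in $\{0,\ldots,r-1\}$ such that $M(uw^sx)\geq2M(u)$ for some letter $x$. In that case the {\em proposal} of $w$ is $w^sx$. If there is no such index, let $s=r$ and let the proposal be $w^r$. Call $w$ {\em good} if $M(uw^s)\geq M(u)/2$.

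When $w$ has law $P(\cdot|u)$, the index $s$ is a stopping time for the martingale $M(uw^t)$. So $M(uw^s)/M(u)$ has mean one. By the minimality of $s$, this ratio is less than~2. Therefore $w$ is good with probability at least $1/3$.

The set $G$ of blocks that can be made good by changing their first $g$ letters is $g$-delayed, and $P(G|u)\geq1/3$. By forgetfulness, the next block of the actual string lies in $G$ with probability at least $p$, given all earlier blocks. If it does, we {\em accept} it: We make it good and append its proposal, which is a phrase of the block, to $u$. Otherwise we leave $u$ unchanged.

A proposal of the first kind at least doubles $M$. A proposal of the second kind at worst halves $M$, and it either has length $\ell$ or completes the word. So at most $k$ proposals of the second kind are accepted. Since $M$ starts at or above $8^{-k}$ and never exceeds one, at most $4k$ of the first kind are accepted. In total at most $5k$ blocks are accepted.

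Let $\xi_j=1$ if block $j$ is accepted or the word is already complete, and $\xi_j=0$ otherwise. If the word is incomplete after $J$ blocks, then $\sum_j\xi_j\leq5k$. This has probability at most
$$2^{5k}\,\EE\,2^{-\sum_j\xi_j}\leq2^{5k}(1-p/2)^J\leq2^{5k-pJ/2}\leq2^{-k},$$
as claimed.
\qed

\subsection{From average savings to typical savings}

\begin{theorem}[Amplifying a compressor]
\label{thm:amplify}
Let $f\geq0$ be a function on $A^n$ with $\EE f(W^n)\leq1$, let $h\geq2$ be an integer, and let
\begin{equation}
\kappa\geq144+10\log n+10(g+1)\log m.
\label{eq:kappa}
\end{equation}
There is a set $S\subset A^{144n}$ with $U(S)\leq2^{1-\kappa h/2}$ such that $P(S)\geq1-2^{-h}$ for every source $P$ that has mixing time at most $g$ and satisfies $\EE_Pf(X^n)^{1/\kappa}\geq2^{h+1}$.
\end{theorem}

For a prefix-free compressor $\varphi$ we may take $f(u)=m^n2^{-|\varphi(u)|}$. The theorem then produces a single new compressor. On every source with mixing time at most $g$ for which $\varphi$ saves $\kappa(h+1)$ bits on average, the new one saves $\kappa h/2-1$ bits with probability $1-2^{-h}$.

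\medskip
\pf
For $h\leq k\leq n$ let $E_k=\{f\geq2^{\kappa k}\}$, so that $U(E_k)\leq2^{-\kappa k}$. Form $\widehat E_k$ with this $k$ and $p=1/6$. Here $J=72k$ and $J\ell\leq144n$. Let $S=\bigcup_k\widehat E_k$.

For $P$ as in the statement, Proposition~\ref{prop:moment}$(i)$ gives a $k\geq h$ with $P(f\geq2^{\kappa k})\geq4^{-k}$. Since $f\leq m^n$, we have $k\leq n$. Theorem~\ref{thm:splice} gives $P(S)\geq1-2^{-h}$.

There are at most $2^Jn^{5k}$ ways to choose the blocks used and the lengths of their phrases. For each choice, the concatenation of the corresponding prefixes is uniform on $A^n$ under $U$. It must agree with a word of $E_k$ outside a fixed set of at most $5k(g+1)$ positions. Hence
$$U(\widehat E_k)\leq2^{72k}\,n^{5k}\,m^{5k(g+1)}\,2^{-\kappa k}\leq2^{-\kappa k/2},$$
and summing over $k$ completes the proof.
\qed

\begin{theorem}[Sample complexity and maximum entropy]
\label{thm:entropy}
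Let $\clS$ be any family of stationary sources with mixing time at most $g$, and write $n_H=n_H(\clS,\epsilon)$. Then
$$\tfrac13\,n_H\leq n^*(\clS,\epsilon)\leq C\big[(g+1)\log m+\log n_H\big]\,n_H.$$
\end{theorem}

\pf
The lower bound is Proposition~\ref{prop:priors}$(i)$. For the upper bound, let $\kappa=300[(g+1)\log m+\log n_H]$ and $n=\lceil6\kappa\rceil n_H$, which satisfy~\eqref{eq:kappa}. Let $h=h_\epsilon$. By~\eqref{eq:basic} and~\eqref{eq:h}, every prior has $Z_{1+1/\kappa,n}\geq\epsilon^{-6}\geq4^h$.

Given $\pi$, apply Theorem~\ref{thm:amplify} to $f_\pi$. By Proposition~\ref{prop:moment}$(ii)$, the resulting set has $P_\pi(S^c)+U(S)\leq3\cdot2^{-h}\leq\epsilon/2$. Proposition~\ref{prop:priors}$(ii)$ gives $n^*\leq144n$.
\qed

\section{Sample complexity of $\psi$-mixing families}

\subsection{The collision threshold is sharp}

\begin{theorem}[Sample complexity and collisions]
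\label{thm:main}
Let $\clS$ be any family of stationary, $(B,g)$-decoupled and $b$-bounded sources, on any finite alphabet. For every $\epsilon\leq1/8$,
\begin{equation}
\tfrac13\,n_C(\clS,\epsilon)\leq n^*(\clS,\epsilon)\leq(g+1)(Bb)^C\,n_C(\clS,\epsilon).
\label{eq:main}
\end{equation}
Moreover,
\begin{equation}
n^*(\clS,\epsilon)\leq CB^2\big[B^2+(g+1)\log b\big]\,n_H(\clS,\epsilon).
\label{eq:mainH}
\end{equation}
\end{theorem}

\noindent{\bf Remarks.}
\begin{enumerate}
\item {\em Uniform $\psi$-mixing.} Taking $B=2m^g$ and $b=m$ gives~\eqref{eq:preview}. The sources may have forbidden words and infinite memory.
\item {\em Weak compression implies strong compression.} Suppose a set $S\subset A^n$ with $U(S)\leq2^{-s}$, $s\geq6$, has probability at least $2^{-s/4}$ under each source in $\clS$. By the Cauchy--Schwarz inequality, $Z_{2,n}(\pi)\geq2^{s/2}$ for all $\pi$. So $n^*(\clS,2^{-s/2})$ is at most a constant multiple of $n$. A code that works with exponentially small probability can be exchanged for one that fails with exponentially small probability.
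\item {\em Unrestricted memoryless families.} With $B=1$, $g=0$ and $b=m$, the bound~\eqref{eq:mainH} gives $n_H/3\leq n^*\leq Cn_H\log m$ for every family of memoryless sources.
\end{enumerate}

\subsection{Proof of the characterization}

The proof has two steps, and both assume the hypotheses of Theorem~\ref{thm:main}. The first passes from the second moment to a moment of order close to one.

\begin{proposition}[Lowering the order]
\label{prop:lower}
If $Z_{2,n}(\pi)\geq8$, then for all $\kappa\geq1$ and $N\geq g+(2Bb)^{56}\kappa n$,
$$Z_{1+1/\kappa,N}(\pi)\geq Z_{2,n}(\pi)^6.$$
\end{proposition}

The reason is that $f_\pi$ can only become large in many bounded steps. Along the way, the posterior must at some point predict the source at a definite rate. Reaching that point may be unlikely, but from then on the savings grow linearly at no further cost in probability. The proof is in Appendix~\ref{app:lower}.

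\begin{proposition}[From moments to codes]
\label{prop:cross}
Let $\kappa=1000[B^2+(g+1)\log b]$. If $Z_{1+1/\kappa,n}(\pi)\geq\epsilon^{-6}$ for every prior $\pi$, then $n^*(\clS,\epsilon)\leq156B^2n$.
\end{proposition}

Unlike in~\eqref{eq:kappa}, here $\kappa$ does not depend on $n$. The term $\log n$ in~\eqref{eq:kappa} paid for the position of each cut. For decoupled sources, the likelihood ratio of a spliced word is controlled by a multiparameter martingale in the lengths of the phrases, so Cairoli's inequality can replace the union bound over positions. The proof is in Appendix~\ref{app:cross}.

\medskip
\noindent{\sc Proof of Theorem~\ref{thm:main}. }
The lower bound is Proposition~\ref{prop:priors}$(i)$. Take $\kappa$ as in Proposition~\ref{prop:cross}. By Proposition~\ref{prop:lower}, its hypothesis holds at $n=g+\lceil(2Bb)^{56}\kappa n_C\rceil$, which gives~\eqref{eq:main}. By~\eqref{eq:basic}, it also holds at $n=\lceil6\kappa\rceil n_H$, which gives~\eqref{eq:mainH}.
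\qed

\section{Markov and hidden Markov sources}
\label{s:markov}

\subsection{Collision rates}

If $P$ and $P'$ are $(B,0)$-decoupled, then $B^{-2}\Gamma_n\Gamma_{n'}\leq\Gamma_{n+n'}\leq B^2\Gamma_n\Gamma_{n'}$. By Fekete's lemma, the {\em collision rate} $\gamma(P,P')=\lim_n\frac1n\log\Gamma_n(P,P')$ exists, possibly as $-\infty$, and
\begin{equation}
B^{-2}\,2^{n\gamma(P,P')}\leq\Gamma_n(P,P')\leq B^2\,2^{n\gamma(P,P')},\qquad n\geq1.
\label{eq:rate}
\end{equation}
If the sources are $b$-bounded, then $\gamma\leq\log b$.

A stationary Markov source with transition probabilities in $[a/m,b/m]$ is $(b/a,0)$-decoupled and $b$-bounded, and $\gamma$ has the form stated after~\eqref{eq:formula}. A hidden Markov source, with any number of states, is $(B,0)$-decoupled if each row of its hidden transition matrix is within a factor $B$ of the stationary law. If $T_x(s,s')$ is the probability of moving from $s$ to $s'$ and emitting $x$, then $2^{\gamma(P,P')}$ is the spectral radius of $m\sum_xT_x\otimes T'_x$.

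\begin{theorem}[A formula for the sample complexity]
\label{thm:formula}
Let $\clS$ be any family of stationary, $(B,0)$-decoupled and $b$-bounded sources, and let $\rho$ be the right-hand side of~\eqref{eq:formula}. For every $\epsilon\leq1/8$,
$$\frac{\rho}{6(2+\log B)}\leq n^*(\clS,\epsilon)\leq(Bb)^C\rho.$$
\end{theorem}

\pf
Probabilities and expectations involving $\gamma$ are under $\pi\times\pi$. Suppose $\rho<\infty$. For each prior there is an $r>0$ with $\PP(\gamma\geq r)\geq2^{L-2\rho r}$, and then necessarily $\rho r\geq1$. For $n\geq2\rho(1+\log B)$, the bound~\eqref{eq:rate} gives
$$Z_{2,n}(\pi)\geq B^{-2}\,2^{nr}\,2^{L-2\rho r}\geq2^L.$$
So $n_C\leq2\rho(1+\log B)+1$. Since $\rho\geq L/\log b$, the upper bound follows from Theorem~\ref{thm:main}.

For the lower bound, let $0<t<\rho$. Some prior has $\PP(\gamma\geq r)\leq2^{L-tr}$ for all $r>0$. For $n\leq t/2$, this prior satisfies
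$$Z_{2,n}(\pi)\leq B^2\,\EE\,2^{t\max\{\gamma,0\}/2}\leq B^2\int_0^\infty\min\{1,2^Ly^{-2}\}\,dy=B^2\,2^{1+L/2}.$$
With $j=\lceil1+\log B\rceil$, the bounds~\eqref{eq:basic} give $Z_{2,jn_H}(\pi)\geq2^{jL}>B^22^{1+L/2}$. Hence $t<2jn_H\leq6jn^*$.
\qed

\noindent{\bf Remarks.}
\begin{enumerate}
\item {\em Weak correlations suffice.} Suppose that among any $q$ sources from $\clS$, repetitions allowed, some two have collision rate at least $r$. A union bound gives $\PP(\gamma\geq r)\geq q^{-2}$ for every prior. Therefore $n^*\leq(Bb)^C\log(q^2/\epsilon)/r$, however large the family is.
\item {\em Memory matters.} A Markov family cannot in general be replaced by its independent transitions. Let a letter be $(i,x,y,z)\in\{1,\ldots,s\}\times\{\pm1\}^3$, and let $\sigma\in\{\pm1\}^s$ be unknown. Take $i_t,x_t$ independent and uniform, and set
$$y_t=\xi_t\,x_{t-1}\,\sigma(i_t),\qquad z_t=\xi'_t\,\sigma(i_{t-1}),$$
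where the $\xi_t,\xi'_t$ are independent signs of mean $1/2$. The transition probabilities lie in $[\frac1{4m},\frac9{4m}]$. The products $x_{t-1}y_tz_{t+1}$ are independent with mean $1/4$, so $n^*\leq CL$. However, for a uniformly chosen $\sigma$, all the signs in independent copies of $(X_1,X_2)$ are uniform and independent until one of the indices $i_0,i_1,i_2$ repeats. Compressing such pairs takes at least $c\sqrt m$ of them.
\end{enumerate}

\subsection{The role of the assumptions}
\label{s:sharp}

Consider a hidden Markov source with two states. In the {\em noisy} state it emits a uniform letter, and in the {\em quiet} state it emits a fixed letter. At each step, with probability $r$, the state is redrawn, and the new state is quiet with probability $\delta\leq1/2$. The mixing time is at most $2/r$. On $A^n$ we have $P\geq(1-\delta)(1-r\delta)^nU$. Any admissible code therefore satisfies $\epsilon\geq(1-\delta)(1-r\delta)^n(1-2\epsilon)$, and
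\begin{equation}
n^*(\{P\},\epsilon)\geq\frac{cL}{r\delta}.
\label{eq:example}
\end{equation}

First take $\delta=1/2$. One letter has entropy deficit at least $c\log m$, so $n_H\leq CL/\log m$ when $\epsilon\leq1/m$. By~\eqref{eq:example}, $n^*/n_H\geq c(\log m)/r$. The term $(g+1)\log m$ in Theorem~\ref{thm:entropy} is thus necessary.

Next take $m=2$, $r=1/4$ and $\delta=(3/4)^{g+1}$, with $g\geq2$. The $(g+1)$-step transition probabilities of the hidden chain are within a factor 2 of its stationary law, so~\eqref{eq:psi} holds. The constant string alone gives $\Gamma_n(P,P)\geq\delta^2(9/8)^n$, so $n_C\leq CL$ when $\epsilon\leq\delta$. By~\eqref{eq:example}, $n^*/n_C\geq c(4/3)^g$. The constant in~\eqref{eq:preview} must therefore be exponential in $g$. These sources all have mixing time at most~8, so the collision threshold does not characterize $n^*$ under the hypothesis of Theorem~\ref{thm:entropy}.

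\section{Conclusions and future directions}

For uniformly $\psi$-mixing sources, the blocklength needed for universal compression is determined by pairwise collision probabilities. Under a bound on the mixing time alone, it is determined, less precisely, by the maximum entropy of a mixture. Both results rest on the fact that a rare string can be assembled from a few pieces of a typical one.

Several questions remain. We do not know whether the term $\log n_H$ in Theorem~\ref{thm:entropy} is needed. The exponent in~\eqref{eq:main} is large and has not been optimized, and the codes obtained are not computationally efficient. It would also be useful to replace $U$ by a general mixing source, which would cover goodness-of-fit testing with a dependent null hypothesis.

\appendix

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

Write $f=f_\pi$, $K=2Bb\geq4$, $\theta=K^{-26}$ and $Z_{2,n}(\pi)=2^V$, where $V\geq3$. Apply Proposition~\ref{prop:moment}$(i)$ to $f(W^n)^2$ with $h=\lfloor V\rfloor-1$. This gives an integer $k\geq\max\{2,V/2\}$ with
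\begin{equation}
\PP\big(f(W^n)\geq2^{k/2}\big)\geq4^{-k}.
\label{eq:level}
\end{equation}
Let $j=\max\{1,\lfloor k/(2\log K)\rfloor\}$ and $\ell=\lfloor2n/j\rfloor$. Then $k\leq4j\log K$. Also $j\leq n$, since $f\leq b^n$ on $A^n$.

For a word $u$ with $f(u)>0$, let $\pi_u(P)=\pi(P)f_P(u)/f(u)$ be the posterior. Averaging~\eqref{eq:dec} over $\pi$ gives
\begin{equation}
\max_{z\in A^g}f(uzw)\leq Bf(u)f_{\pi_u}(w),\qquad
\frac1{m^g}\sum_{z\in A^g}f(uzw)\geq\frac1Bf(u)f_{\pi_u}(w).
\label{eq:post}
\end{equation}
Call $u$ {\em informative} if $f(u)\geq1$ and the event $G_u=\{\max_{s\leq\ell}f_{\pi_u}(W^s)\geq2\}$ has $U(G_u)\geq\theta$. By optional stopping, $P_{\pi_u}(G_u)\geq2U(G_u)$. So Pinsker's inequality gives
\begin{equation}
D_\ell(\pi_u)\geq2\theta^2\quad\mbox{for every informative }u.
\label{eq:inform}
\end{equation}

We claim that $W^n$ has an informative prefix with probability at least $8^{-k}$. If $k<2\log K$, then $\ell=2n$ and $4^{-k}\geq\theta$, so the empty word is informative by~\eqref{eq:level}. Suppose then that $k\geq2\log K$, and define
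$$T_0=0,\qquad T_{i+1}=\min\big\{t>T_i:\ f(W^t)\geq2Bf(W^{T_i})\big\}.$$
One letter multiplies $f$ by at most $b$. Hence $1\leq f(W^{T_i})\leq K^i$ when $T_i<\infty$, and $f(W^t)<K^j$ for $t<T_j$. Since $K^j\leq2^{k/2}$, the bound~\eqref{eq:level} gives $\PP(T_j\leq n)\geq4^{-k}$. On this event, at least $j/2$ of the first $j$ increments $T_{i+1}-T_i$ are at most $\ell$.

Suppose $u=W^{T_i}$ is not informative. By~\eqref{eq:short} and~\eqref{eq:post}, the event $T_{i+1}-T_i\leq\ell$ requires the letters after time $T_i+g$ to realize $G_u$. Its conditional probability is therefore below $\theta$. Take a union bound over the set of short increments. The probability that $T_j\leq n$ while none of $W^{T_0},\ldots,W^{T_{j-1}}$ is informative is at most
$$2^j\theta^{j/2}\leq K^{-12j}\leq8^{-k}.$$
Since $4^{-k}-8^{-k}\geq8^{-k}$, the claim follows.

Now let $\alpha=1+1/\kappa$ and $R=\lceil31\kappa j\theta^{-2}\log K\rceil$. Then $R\ell\leq64K^{52}\kappa n\log K$, so $n+g+R\ell\leq N$. Condition on the first informative prefix of $W^n$ being $u$. Apply Jensen's inequality to the average over the $g$ letters after $u$ and over all letters beyond position $|u|+g+R\ell$. By~\eqref{eq:post}, \eqref{eq:basic} and~\eqref{eq:inform},
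$$\EE\big[f(W^N)^\alpha\,\big|\,W^{|u|}=u\big]\geq B^{-2}Z_{\alpha,R\ell}(\pi_u)\geq B^{-2}\,2^{2\theta^2R/\kappa}\geq K^{60j}\geq2^{15k}.$$
Together with the claim, this gives $Z_{\alpha,N}(\pi)\geq2^{12k}\geq2^{6V}$.
\qed

\section{Proof of Proposition~\ref{prop:cross}}
\label{app:cross}

Fix a prior $\pi$, and write $f=f_\pi$, $h=h_\epsilon$, $p=1/(3B^2)$ and $N=\lfloor156B^2n\rfloor$. By~\eqref{eq:h} and Proposition~\ref{prop:priors}$(ii)$, it suffices to find $S\subset A^N$ with $P_\pi(S^c)+U(S)\leq4\cdot2^{-h}$.

\medskip\noindent{\em Step 1: A scale for each source.}
For $i\geq0$ let
$$n_i=\lfloor(2-2^{-i})n\rfloor,\qquad\kappa_i=2^i\kappa,\qquad a_i(P)=\EE_Pf(X^{n_i})^{1/\kappa_i}.$$
By Proposition~\ref{prop:moment}$(ii)$, after discarding sources of $\pi$-mass at most $2^{-h}$ we have $a_0(P)\geq2^{h+1}$. Since $a_i(P)\leq b^{2n/\kappa_i}$ and this bound tends to one, the sequence $a_i(P)$ attains its maximum at some index $i$. Apply Proposition~\ref{prop:moment}$(i)$ with $\lfloor\log a_i(P)\rfloor-1$ in place of $h$. This gives an integer $k\geq h$ with
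\begin{equation}
P\big(f(X^{n_i})\geq2^{\kappa_ik}\big)\geq4^{-k}
\qquad\mbox{and}\qquad a_{i+1}(P)\leq a_i(P)\leq2^{k+2}\leq4^k.
\label{eq:class}
\end{equation}
Assign one such pair $(i,k)$ to each remaining source in the support of $\pi$. In Steps 2 and 3 we fix a pair whose class $\clT$ of sources is nonempty. Then $2^{\kappa_ik}\leq b^{2n}$, so
\begin{equation}
(g+1)k\leq2^{-i}n/500.
\label{eq:ksmall}
\end{equation}

\medskip\noindent{\em Step 2: A codebook for one class.}
Let $f'=\sum_{P\in\clT}\pi(P)f_P$ and $E=\{y\in A^{n_i}:f'(y)\geq2^{\kappa_ik/2}\}$. By Markov's inequality on $A^{n_i}$,
$$\sum_{P\in\clT}\pi(P)\,P\big(\{f\geq2^{\kappa_ik}\}\setminus E\big)\leq2^{\kappa_ik/2}\,U\big(f\geq2^{\kappa_ik}\big)\leq2^{-\kappa_ik/2}.$$
If $P\in\clT$ has $P(E)<8^{-k}$, then its probability on the left is at least $8^{-k}$, by~\eqref{eq:class}. Such sources have $\pi$-mass at most $8^k2^{-\kappa_ik/2}\leq2^{-(i+2)k}$, and we discard them too.

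Let $S_{i,k}=\widehat E\subset A^N$, formed with the parameters $n_i,k,g,p$. This is allowed because $k\leq n_i\leq2n$. By Theorem~\ref{thm:splice}, every remaining $P\in\clT$ has $P(S_{i,k})\geq1-2^{-h}$.

\medskip\noindent{\em Step 3: The size of the codebook.}
Define
$$F(w_1,\ldots,w_q)=\sum_{P\in\clT}\pi(P)\prod_{j=1}^qf_P(w_j),$$
which has the martingale property required in Proposition~\ref{prop:cairoli}. Let $x\in S_{i,k}$, and let $y\in E$ be a concatenation of $q\leq5k$ of its phrases. Remove the first $g$ letters and the last letter of the $j$th phrase, leaving a possibly empty word $w_j$. This word appears unchanged in its block, starting at position $g+1$. By~\eqref{eq:dec}, \eqref{eq:short} and $b$-boundedness, $f_P(y)\leq(Bb)^q\prod_jf_P(w_j)$ for every $P$. Hence
\begin{equation}
F(w_1,\ldots,w_q)\geq\lambda:=2^{\kappa_ik/2}(Bb)^{-5k}\geq1.
\label{eq:lambda}
\end{equation}

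Let $d=\lceil2^{-i}n/(20k)\rceil$. Round $|w_j|$ up to a multiple of $d$, cap the result at $\max\{\ell-g,0\}$, and call it $t_j$. Since $\ell\leq4n/k$, each $t_j$ has at most $\ell/d+2\leq2^{i+7}$ possible values. By~\eqref{eq:ksmall}, the integer $\sum_jt_j+qg$ is at most $n_i+2^{-i}n/4+2^{-i}n/100$, and so
\begin{equation}
\sum_jt_j+qg\leq n_{i+1}.
\label{eq:fit}
\end{equation}

Fix the $q$ blocks and lengths $t_j$ satisfying~\eqref{eq:fit}. Place words $v_j\in A^{t_j}$ in a string of length $n_{i+1}$, separated by gaps of length $g$, and fill all other positions uniformly at random. By repeated use of the second inequality in~\eqref{eq:dec}, the mean of $f'$ over the filling is at least $B^{-q}F(v_1,\ldots,v_q)$. Let $\alpha=1+1/\kappa_{i+1}$. Jensen's inequality, the bound $f'\leq f$ and~\eqref{eq:class} give
$$\EE F(W_1^{t_1},\ldots,W_q^{t_q})^\alpha\leq B^{2q}\,\EE f'(W^{n_{i+1}})^\alpha
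\leq B^{2q}\sum_{P\in\clT}\pi(P)\,a_{i+1}(P)\leq B^{2q}\,4^k.$$
Under $U$ the blocks are independent, and $\alpha/(\alpha-1)\leq3\kappa_i$. By Proposition~\ref{prop:cairoli} and Markov's inequality, the $U$-probability that~\eqref{eq:lambda} holds for some lengths $|w_j|\leq t_j$ is at most $(3\kappa_iB)^{10k}4^k/\lambda$.

There are at most $2^J\leq2^{39B^2k}$ choices of the blocks and at most $2^{5k(i+7)}$ choices of the $t_j$. Therefore,
$$\frac1k\log U(S_{i,k})\leq39B^2+5(i+7)+10\log(3\kappa_iB)+2+5\log(Bb)-\frac{\kappa_i}2\leq-(i+2),$$
where the last inequality follows from the choice of $\kappa$.

\medskip\noindent{\em Step 4: Conclusion.}
Let $S=\bigcup_{i,k}S_{i,k}$, and note that $\sum_{i\geq0}\sum_{k\geq h}2^{-(i+2)k}\leq2^{-h}$. Thus $U(S)\leq2^{-h}$. The sources discarded in Steps 1 and 2 have total mass at most $2\cdot2^{-h}$, and every other source in the support of $\pi$ has $P(S^c)\leq2^{-h}$. Hence $P_\pi(S^c)+U(S)\leq4\cdot2^{-h}$.
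\qed

\end{document}
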